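# Certified Model Averaging: Distribution-Free Inference on the Optimal Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

When a local mean is averaged with a helper's model, the optimal weight $\alpha^\star$ determines both how much can be gained and which weights do harm. We ask whether this weight can be certified from data when nothing is assumed beyond a finite variance. Under this assumption, neither the bias nor the variance has a nontrivial upper confidence bound. We show that $\alpha^\star$ nevertheless has an explicit lower confidence bound that is valid for every scalar distribution and every sample size. Asymptotically, it is as powerful as the best bound for Gaussian data with known variance. In every dimension, we then characterize all limiting power functions that distribution-free certification can attain. Dropping the Gaussian assumption costs nothing if and only if the covariance satisfies $\operatorname{tr}\Sigma\le 2\lambda_{\max}(\Sigma)$. This is exactly the complement of the condition under which James–Stein shrinkage dominates the local mean.

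## 1 Introduction

In collaborative learning, an agent who receives a model from a peer must decide how far to trust it. The peer's model may have been trained on much more data, but from a different distribution. Before relying on it, the agent would like evidence from its own data that doing so is worthwhile.

**The Optimal Weight.** Grimberg, Hartley, Karimireddy and Jaggi (2021) reduce this decision to one number. For scalar mean estimation, they consider the average $(1-\alpha)\bar X+\alpha\bar Y$ of a local mean and a helper's mean. They show that the best weight $\alpha^\star$ removes a fraction $\alpha^\star$ of the expected squared error, and that a positive weight helps exactly when it is below $2\alpha^\star$. These results need only finite variances. However, $\alpha^\star$ depends on the unknown bias and variance, so the agent cannot check the condition $\alpha<2\alpha^\star$ directly.

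**Distribution-Free Inference.** The natural way to check it is to bound the helper's bias from above. This is impossible without further assumptions (Bahadur and Savage, 1956), because an event too rare to appear in the sample can move the local mean arbitrarily far. But such an event also raises the local variance, and a larger local variance makes the helper more useful. The two effects have to be weighed against each other.

**The Question.** *Can an agent certify that averaging helps, assuming only a finite variance? Can it certify that averaging hurts? How much weaker is such a certificate than one that assumes Gaussian data?*

**Contributions.** We answer these questions for the optimal weight of the model that the helper has delivered.

Harm can never be certified. Benefit can, but subject to a ceiling. At confidence $1-\delta$, the probability of certifying $\alpha^\star>\alpha_0$ when this is true is at most $\delta\exp(1/\alpha_0-1/\alpha^\star)$, in any dimension and at any sample size (Theorem 1).

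For scalar data, we give an explicit certificate with no tuning parameters. It is valid for all finite-variance distributions at every sample size, and asymptotically it matches the uniformly most powerful Gaussian test (Theorem 2).

In $\mathbb R^d$, we prove that the ceiling is the *only* obstruction. A limiting power function is attainable without assumptions if and only if it is attainable under normal theory and lies below the ceiling (Theorem 3). The ceiling is never an additional restriction when the effective dimension is at most two. Above two it is, and we compute the exact loss for small $\delta$ (Corollary 3.1).

Section 3 sets up the problem and Section 4 proves the theorems. Section 5 interprets them, and Section 6 lists open problems.

## 2 Related Work

**Data-Driven Model Averaging.** Oberst et al. (2022) bound the worst-case error of a plug-in estimate of the optimal weight. Armstrong, Kline and Sun (2023) compute optimally adaptive combinations in a Gaussian model. These works study the risk of the combined estimator, whereas we study inference on the weight. Cui and Yang (2026) construct confidence intervals for an oracle gain in their comparison of model selection with model averaging.

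**Distribution-Free Inference.** Our negative results use the contamination argument of Bahadur and Savage (1956), which Romano (2004) extended to equivalence testing for a mean. Donoho (1988) showed that many functionals with no two-sided confidence intervals still admit one-sided bounds. The weight $\alpha^\star$ is another example.

Procedures for a mean that are both valid in finite samples and asymptotically efficient are known under prior restrictions:

- **Bounded data:** Romano and Wolf (2000), and Austern and Mackey (2022).
- **A known kurtosis bound:** Derumigny, Girard and Guyonvarch (2025).
- **Nonnegative data, for lower bounds:** Zhu and Duchi (2026).

From this literature we take the idea of correcting a normal approximation by an explicit error term. Bounds for nonnegative data could be used to build some certificate, through the identity $\min_\beta\mathbb E(1-\beta Z)^2=\operatorname{Var}Z/\mathbb EZ^2$. Our contribution is to determine the exact attainable power, with no restriction on support, sign or higher moments.

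**Equivalence Testing.** Certifying $\alpha^\star$ amounts to an equivalence test for a standardized effect size. Optimal tests are classical in Gaussian models (Lehmann and Romano, 2005, Section 3.7). Romano (2005) gives the asymptotic parametric theory, and Koobs and Koning (2026) treat data-dependent margins. We are not aware of an earlier test that attains the Gaussian power while keeping its level over all finite-variance laws, or of the dimension threshold.

## 3 Model and Assumptions

### 3.1 Setup

An agent holds $n\ge2$ independent samples of a random vector $X\in\mathbb R^d$, with mean $\mu_X$ and covariance $\Sigma$. Their empirical mean is $\bar X$. An independent helper delivers a model $\bar Y=y$, on which we condition.

Put $Z=X-y$ and $\sigma^2=\operatorname{tr}\Sigma$. Let $\mathcal P$ be the set of all laws of $Z$ with $0<\sigma^2<\infty$.

**Definition 1 (Optimal weight).** The expected squared error of $(1-\alpha)\bar X+\alpha y$ is
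$$e_\alpha=(1-\alpha)^2\sigma^2/n+\alpha^2\|\mathbb EZ\|^2 .$$
Its minimizer is
$$\alpha^\star=\frac1{1+\Delta},\qquad\text{where}\qquad \Delta=\Delta(P)=\frac{n\|\mathbb EZ\|^2}{\sigma^2}.$$
We also write $r(P)=\|\mathbb EZ\|^2/\mathbb E\|Z\|^2$, which equals $\Delta/(n+\Delta)$ for $P\in\mathcal P$.

The identity $e_\alpha/e_0=1-2\alpha+\alpha^2/\alpha^\star$ of Grimberg et al. (2021) holds in every dimension.

### 3.2 Problem Definition

Fix an error probability $\delta\in(0,1)$.

**Definition 2 (Certificates and tests).** A *certificate* is a possibly randomized statistic $\underline\alpha\in[0,1]$ such that $\Pr_P(\underline\alpha>\alpha^\star)\le\delta$ for all $P\in\mathcal P$. For $u>0$, a *$u$-test* is a statistic $\varphi_n\in[0,1]$ such that $\mathbb E_P\varphi_n\le\delta$ for all $P\in\mathcal P$ with $\Delta(P)\ge u$.

A $u$-test declares "$\alpha^\star>1/(1+u)$" with probability $\varphi_n$. Every certificate gives a $u$-test for each $u$. Conversely, every $u$-test gives a certificate with values in $\{0,1/(1+u)\}$.

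We measure power in the regime where $\alpha^\star$ does not vanish as $n$ grows.

**Definition 3 (Local model and Gaussian benchmark).** In the *local model*, $Z=\xi+m/\sqrt n$, where $\xi$ has mean zero and a nonsingular covariance $\Gamma$ of trace one. Thus $\Delta=\|m\|^2$. The *effective dimension* is
$$d_{\rm eff}=\operatorname{tr}\Gamma/\lambda_{\max}(\Gamma).$$
For measurable $\varphi:\mathbb R^d\to[0,1]$, let $\pi_\varphi(m)=\mathbb E\varphi(m+G_\Gamma)$, where $G_\Gamma\sim\mathcal N(0,\Gamma)$. We call $\varphi$ a *Gaussian $u$-test* if $\pi_\varphi(m)\le\delta$ whenever $\|m\|^2\ge u$.

By sufficiency of the mean, Gaussian $u$-tests describe everything available to an agent who knows that $\xi\sim\mathcal N(0,\Gamma)$. The procedures we construct are scale invariant, so normalizing the trace loses nothing.

### 3.3 Assumptions on $X$ and $Y$

Validity always refers to the whole class $\mathcal P$ and to the actual sample size. The local model is used only to compare power. Nothing is assumed about how the helper obtained $y$. Grimberg et al. also average the error over $\bar Y$, and we treat that version in Section 5.4.

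## 4 Theoretical Results

Theorem 1 gives the limits of certification. Theorem 2 constructs the scalar certificate, and Theorem 3 characterizes attainable power in every dimension.

### 4.1 Prelude: Unseen Mass and Trimmed Samples

The five lemmas below are proved in the appendix. The first measures the effect of a rare event.

**Lemma 1.** *Let $Q\in\mathcal P$ and $q\in(0,1)$. Let $Q_{q,z}$ be the law that draws from $Q$ with probability $q$ and equals $z$ otherwise. Then*
$$\lim_{\|z\|\to\infty}r(Q_{q,z})=1-q,\qquad \sup_z r(Q_{q,z})\ge1-q\,(1-r(Q)).$$

Roughly, a mass $\lambda/n$ goes unseen with probability $\mathrm e^{-\lambda}$ and can raise $\Delta$ by $\lambda$. Our main tool is a converse that holds for all laws. It conditions on the largest observation, as in the classical theory of tolerance regions (Wilks, 1941).

**Definition 4 (Trimmed statistics).** Delete one observation of $Z$ of maximal norm, breaking ties uniformly at random. Let $M$ be its norm. Let $Z_1,\dots,Z_N$ be the remaining observations, where $N=n-1$. Put
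$$S=\sum_{i=1}^NZ_i,\qquad V^2=\sum_{i=1}^N\|Z_i\|^2 .$$
When $V>0$, put $W=S/V$ and $\hat\Gamma=V^{-2}\sum_iZ_iZ_i^\top$.

**Lemma 2 (Trimming inequality).** *Let $P\in\mathcal P$. On a suitable probability space there is a random variable $T$ that determines $M$, and given which $Z_1,\dots,Z_N$ are i.i.d. with a law $Q$ supported in $\{\|z\|\le M\}$. On $\{M>0\}$ we have $\nu^2:=N\mathbb E_Q\|Z\|^2>0$. On that event define*
$$\tau=\frac M\nu,\qquad b=\frac{N\mathbb E_QZ}{\nu},\qquad a=\big(Nr(P)-\|b\|^2\big)_+,\qquad \kappa=\min\{1,\,2\|b\|\tau\}.$$
*Then for every $\theta\in[0,1]$,*
$$\mathbb E\big[\mathrm e^{\theta a}(1-\theta\kappa);\,M>0\big]\le1 .$$

Here $a$ is the part of the standardized squared bias that is missing from the trimmed sample. The lemma allows a conditional error probability to exceed $\delta$ by a factor $\mathrm e^{\theta a}$. The only charge is $\kappa$, which is small when no observation dominates the sample.

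The next lemma bounds the factor by which a Gaussian test can actually exceed its level. Write $\Psi(c,m)=\Phi(c-m)-\Phi(-c-m)$, where $\Phi$ is the standard normal distribution function. For $c\ge0$, this is strictly increasing in $c$, even in $m$, and nonincreasing in $|m|$.

**Lemma 3.** *If $\pi_\varphi\le\beta$ on the sphere $\|m\|^2=u$, then inside it*
$$\pi_\varphi(m)\le\beta\exp\!\big(\tfrac12d_{\rm eff}(u-\|m\|^2)\big).$$
*In particular, $\Psi(c,b)\le \mathrm e^{(D-b^2)_+/2}\,\Psi(c,\sqrt D)$ for all $c,D\ge0$ and $b\in\mathbb R$.*

The last two lemmas compare trimmed samples with Gaussian ones.

**Lemma 4.** *Let $Z_1,\dots,Z_N$ be i.i.d. scalars with $|Z_i|\le\tau$, $N\mathbb EZ_i^2=1$ and $N\mathbb EZ_i=b$. Let $c\ge0$, and suppose that $h:=(1+c)\tau\le\delta/7$.*

1. *If $|b|\ge c+2/\sqrt\delta$, then $\Pr(|S|\le cV)\le\delta/3$.*
2. *Otherwise, $\Pr(|S|\le cV)\le\Psi(c,b)+3.2\,h$ and $\delta|b|\tau\le2h$.*

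**Lemma 5.** *Let $\mathcal G$ be the set of positive semidefinite $d\times d$ matrices of trace one. Let $f:\mathbb R^d\times\mathcal G\to[0,1]$ be continuous with compact support, and suppose that*
$$\mathbb Ef(m+G_\Lambda,\Lambda)\le\delta\,\mathrm e^{(u-\|m\|^2)_+}\quad\text{for all }m\in\mathbb R^d,\ \Lambda\in\mathcal G. \tag{1}$$
*Put $f_n=f(W,\hat\Gamma)$ if $0<M\le V/\log n$, and $f_n=0$ otherwise. Then:*

1. *$\limsup_n\sup_{P:\,\Delta(P)\ge u}\mathbb E_Pf_n\le\delta$.*
2. *In the local model with covariance $\Gamma$, $\mathbb Ef_n\to\mathbb Ef(m+G_\Gamma,\Gamma)$. For each integer $k\ge1$, the convergence is uniform over*
$$\mathcal C_k=\{(\xi,m):\ \mathbb E\|\xi\|^{2+1/k}\le k,\ \|m\|\le k\}.$$

### 4.2 Limits of Certification

**Theorem 1.** *Let $d\ge1$, $n\ge2$ and $Q\in\mathcal P$.*

*(a) If a statistic $\overline\alpha$ satisfies $\Pr_P(\overline\alpha<\alpha^\star)\le\delta$ for all $P\in\mathcal P$, then $\Pr_Q(\overline\alpha<1)\le\delta$.*

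*(b) If $\Delta=\Delta(Q)<u$, then every $u$-test satisfies*
$$\mathbb E_Q\varphi_n\le\delta\Big(\frac{n+u}{n+\Delta}\Big)^n\le\delta\,\mathrm e^{u-\Delta}.$$

*Proof.* The law $Q_{q,z}$ belongs to $\mathcal P$. The expectation of a nonnegative statistic under $Q_{q,z}$ is at least $q^n$ times its expectation under $Q$.

(a) Fix $\beta<1$. By Lemma 1, for every $q$ close enough to $1$ there is a $z$ with $\alpha^\star(Q_{q,z})>\beta$. Hence $q^n\Pr_Q(\overline\alpha\le\beta)\le\delta$. Let $q\uparrow1$ and then $\beta\uparrow1$.

(b) If $q<(n+\Delta)/(n+u)$, then $1-q(1-r(Q))>u/(n+u)$. By Lemma 1, some $z$ gives $\Delta(Q_{q,z})\ge u$. Hence $q^n\mathbb E_Q\varphi_n\le\delta$. Let $q\uparrow(n+\Delta)/(n+u)$ for the first inequality, and use $1+x\le\mathrm e^x$ for the second. ∎

**Corollary 1.1.** *Even if $y=\mu_X$, every certificate satisfies $\Pr(\underline\alpha>1/2)\le\mathrm e\delta$.*

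*Proof.* Take $u=1$ and $\Delta=0$ in Theorem 1(b). ∎

### 4.3 An Optimal Scalar Certificate

Let $d=1$. Define
$$\bar D=\inf\Big\{D\ge0:\ \Psi\big(|W|,\sqrt D\big)+10\,(1+|W|)\frac MV\le\delta\Big\},\qquad \underline\alpha=\frac{(1-\bar D/N)_+}{1+\bar D}. \tag{2}$$
If $V=0$ or the set is empty, put $\bar D=\infty$ and $\underline\alpha=0$. For $u>0$, let $c_u$ solve $\Psi(c_u,\sqrt u)=\delta$.

**Theorem 2.** *(a) For every $n\ge2$, the statistic $\underline\alpha$ in (2) is a certificate.*

*(b) In the local model, for every $\xi$ of mean zero and variance one, every $m\in\mathbb R$ and every $u>0$,*
$$\Pr\Big(\underline\alpha>\frac1{1+u}\Big)\longrightarrow\Psi(c_u,m).$$

*Proof.* (a) Put $D=Nr(P)$, so that $\alpha^\star=(1-D/N)/(1+D)$. If $\underline\alpha>\alpha^\star$, then $\bar D<D$. By monotonicity of $\Psi$, the following event then occurs:
$$\mathcal E=\Big\{V>0,\ \ \Psi(|W|,\sqrt D)+10(1+|W|)M/V\le\delta\Big\}.$$
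This event requires $M>0$. By Lemma 2 with $\theta=1/2$, it suffices to prove on $\{M>0\}$ that
$$\Pr(\mathcal E\mid T)\le\delta\,\mathrm e^{a/2}(1-\kappa/2)=\delta\,\mathrm e^{a/2}\max\{\tfrac12,\,1-|b|\tau\}. \tag{3}$$
In particular, the bound $\delta/2$ is always enough.

Condition on $T$ and rescale the data so that $\nu=1$. Then $M=\tau$, $\mathbb EV^2=1$ and $\operatorname{Var}(V^2)\le\tau^2$.

**Suppose that $\tau^2\ge\delta/50$.** On $\mathcal E$ we have $V^2\ge100\tau^2/\delta^2\ge2/\delta$. Markov's inequality gives $\Pr(\mathcal E\mid T)\le\delta/2$.

**Suppose that $\tau^2<\delta/50$.** Chebyshev's inequality gives $\Pr(V^2>2\mid T)\le\tau^2$. Since $10/\sqrt2>7$, on $\mathcal E\cap\{V^2\le2\}$ the value $|W|$ lies in the set
$$\{c\ge0:\ \Psi(c,\sqrt D)+7(1+c)\tau\le\delta\}.$$
If this set is empty, then $\Pr(\mathcal E\mid T)\le\tau^2<\delta/2$. Otherwise, let $c$ be its largest element and put $h=(1+c)\tau$. Then $h\le\delta/7$, $\Psi(c,\sqrt D)\le\delta-7h$, and
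$$\Pr(\mathcal E\mid T)\le\tau^2+\Pr(|S|\le cV\mid T).$$
In the first case of Lemma 4, this is at most $\delta/50+\delta/3<\delta/2$. In the second case, $\tau^2\le h/7$ and Lemma 3 give
$$\Pr(\mathcal E\mid T)\le\Psi(c,b)+4h\le\mathrm e^{a/2}(\delta-7h)+4h\le\mathrm e^{a/2}(\delta-3h).$$
Since $\delta|b|\tau\le2h$, the right side is at most $\delta\,\mathrm e^{a/2}(1-|b|\tau)$. This proves (3).

(b) Finite variance gives $M/\sqrt n\to0$ and $V^2/n\to1$ in probability. By the central limit theorem, $W$ converges in law to $m+G$, with $G$ standard normal.

The inequality $\underline\alpha>1/(1+u)$ is equivalent to $\bar D<u_n$, where $u_n=Nu/(n+u)\to u$. Put
$$J_n=\Psi(|W|,\sqrt{u_n})+10(1+|W|)M/V,$$
with $J_n=\infty$ if $V=0$. Then
$$\{J_n<\delta\}\subseteq\{\bar D<u_n\}\subseteq\{J_n\le\delta\}.$$
The variable $J_n$ converges in law to $\Psi(|m+G|,\sqrt u)$, which has no atoms. The limiting probability is therefore $\Pr(|m+G|\le c_u)=\Psi(c_u,m)$. ∎

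**Corollary 2.1.** *The limit in Theorem 2(b) is optimal simultaneously for all $u$ and all $m^2<u$. This holds even among procedures that are required to be valid only for Gaussian data of known variance.*

*Proof.* For one observation from $\mathcal N(m,1)$, the test $\mathbf 1_{[-c_u,c_u]}$ is uniformly most powerful at level $\delta$ for $m^2\ge u$ against $m^2<u$ (Lehmann and Romano, 2005, Theorem 3.7.1). Its power is $\Psi(c_u,m)$. The sample mean is sufficient for Gaussian data of known variance. ∎

### 4.4 Attainable Power in Every Dimension

Fix $d$, $\Gamma$, $u$ and $\delta$. We call $\pi:\mathbb R^d\to[0,1]$ *attainable* if there are $u$-tests $\varphi_n$ such that $\mathbb E\varphi_n\to\pi(m)$ for every $m$, in the local model with Gaussian $\xi$. Recall that these tests must keep their level over all of $\mathcal P$.

**Theorem 3.** *A function $\pi$ is attainable if and only if $\pi=\pi_\varphi$ for some measurable $\varphi:\mathbb R^d\to[0,1]$ and*
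$$\pi(m)\le\delta\,\mathrm e^{(u-\|m\|^2)_+}\quad\text{for all }m. \tag{4}$$
*In that case, a single sequence of scale-invariant $u$-tests has limiting power $\pi$ for every $\xi$ with covariance $\Gamma$ and a finite moment of some order above two.*

*Proof.* **Necessity.** Inequality (4) follows from the level condition and Theorem 1(b). By sufficiency, the power of $\varphi_n$ under Gaussian noise equals $\pi_{\psi_n}$ for some $\psi_n:\mathbb R^d\to[0,1]$. A subsequence of $(\psi_n)$ converges weak-$*$ in $L^\infty$ to some $\varphi$ with values in $[0,1]$. Gaussian densities are integrable, so $\pi=\pi_\varphi$.

**Sufficiency.** For each integer $k\ge1$, let $\varphi^{(k)}=\varphi\,\mathbf 1_{\{\|z\|\le k\}}$. Approximate $\varphi^{(k)}$ in $L^1$ by a continuous, compactly supported $g_k$ with values in $[0,1]$. The density of $G_\Gamma$ is bounded, so we can arrange that
$$\sup_m|\pi_{g_k}(m)-\pi_{\varphi^{(k)}}(m)|\le\delta/k .$$
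Since $\Gamma$ is nonsingular, the total variation distance between $\mathcal N(0,\Lambda)$ and $\mathcal N(0,\Gamma)$ is at most $\delta/k$ for $\Lambda$ in a neighborhood of $\Gamma$. Choose a continuous $\chi_k:\mathcal G\to[0,1]$ that is supported in this neighborhood and has $\chi_k(\Gamma)=1$. Define
$$f^{(k)}(z,\Lambda)=\frac{g_k(z)\chi_k(\Lambda)}{1+2/k}.$$
For all $m$ and $\Lambda$, (4) gives
$$\mathbb Ef^{(k)}(m+G_\Lambda,\Lambda)\le\frac{\pi(m)+2\delta/k}{1+2/k}\le\delta\,\mathrm e^{(u-\|m\|^2)_+}.$$
Thus $f^{(k)}$ satisfies (1). Moreover, $\mathbb Ef^{(k)}(m+G_\Gamma,\Gamma)\to\pi(m)$ as $k\to\infty$, for each $m$.

We finish with a diagonal argument, as in Derumigny et al. (2025, Proposition 2.2). By Lemma 5 there are integers $n_1<n_2<\cdots$ such that for $n\ge n_k$:

- $\mathbb E_Pf^{(k)}_n\le\delta(1+1/k)$ whenever $\Delta(P)\ge u$;
- $\mathbb Ef^{(k)}_n$ is within $1/k$ of $\mathbb Ef^{(k)}(m+G_\Gamma,\Gamma)$ throughout $\mathcal C_k$.

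Use $\varphi_n=f_n^{(k)}/(1+1/k)$ for $n_k\le n<n_{k+1}$, and $\varphi_n=0$ for $n<n_1$. Each $\varphi_n$ is a scale-invariant $u$-test. Every pair $(\xi,m)$ in the statement lies in $\mathcal C_k$ for all large $k$, so the power converges to $\pi(m)$. ∎

**Corollary 3.1 (Threshold at effective dimension two).**

*(a) If $d_{\rm eff}\le2$, then for all $u$ and $\delta$, the power function of every Gaussian $u$-test is attainable.*

*(b) Let $d_{\rm eff}>2$, and suppose that*
$$\delta\,\mathrm e^u<\Pr\big(\chi^2_d\le d\,(1-2/d_{\rm eff})\big).$$
*Then the largest attainable value of $\pi(0)$ is exactly $\delta\,\mathrm e^u$, and some Gaussian $u$-test has strictly greater power at $0$. As $\delta\to0$, the ratio of the Gaussian optimum to the attainable optimum tends to $\exp\big((d_{\rm eff}-2)u/2\big)$.*

*Proof.* (a) Lemma 3 implies (4).

(b) For $0<t<d$, let $\pi_t$ be the power function of $\mathbf 1\{z^\top\Gamma^{-1}z\le t\}$. Put $w=\Gamma^{-1/2}m$, so that $\|w\|^2\ge d_{\rm eff}\|m\|^2$. With $\zeta\sim\mathcal N(0,I)$,
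$$\pi_t(m)=\mathrm e^{-\|w\|^2/2}\,\mathbb E\big[\mathrm e^{\langle w,\zeta\rangle};\ \|\zeta\|^2\le t\big].$$
If $\omega$ is uniform on the unit sphere, then
$$\mathbb E\omega_1^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$
Hence $\mathbb E\,\mathrm e^{\langle v,\omega\rangle}\le\mathrm e^{\|v\|^2/(2d)}$ for all $v$. Conditioning on $\|\zeta\|$ gives
$$\pi_t(m)\le\pi_t(0)\,\mathrm e^{-L(t)\|m\|^2},\qquad L(t)=\tfrac12d_{\rm eff}(1-t/d). \tag{5}$$

Choose $t$ with $\pi_t(0)=\delta\,\mathrm e^u$. The hypothesis gives $L(t)>1$, so (5) implies (4). Thus $\delta\,\mathrm e^u$ is attainable, and by (4) nothing larger is.

For this $t$ we have $\pi_t(0)\mathrm e^{-L(t)u}<\delta$. The strict inequality survives a small increase of $t$. By (5), this yields a Gaussian $u$-test with greater power at $0$.

Finally, for small $\delta$ choose $t$ with $\pi_t(0)\mathrm e^{-L(t)u}=\delta$. By (5), this is a Gaussian $u$-test. As $\delta\to0$ we have $t\to0$, so $\pi_t(0)/\delta\to\mathrm e^{d_{\rm eff}u/2}$. By Lemma 3, no Gaussian $u$-test has $\pi(0)/\delta$ above this limit. ∎

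## 5 Implications of our Findings

### 5.1 What a Certificate Guarantees

With probability at least $1-\delta$, every weight in $(0,2\underline\alpha)$ improves on the local mean. On the same event, the weight $\underline\alpha$ removes at least a fraction $\underline\alpha$ of the error.

These are statements about the function $e_\alpha$, that is, about a fixed weight applied to a fresh local sample of size $n$. They can be used to value a peer's contribution or to set a weight for later use. They do not bound the risk of an estimator that uses the same sample to choose the weight and to form the average.

The Gaussian test cannot be applied without a correction. Let $Z=-(n-1)$ with probability $1/(2n)$, and $Z=1$ otherwise. Then $\Delta=n/(2n-1)$, so $\alpha^\star<2/3$. The sample contains exactly one negative value with probability $\frac12(1-\frac1{2n})^{n-1}>0.3$. In that case $\bar X=y$, and the test $\mathbf 1_{[-c_u,c_u]}$ certifies every weight below $1$, however small $\delta$ is.

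The correction in (2) is conservative. It returns $0$ unless $V/M\ge10/\delta$, which requires $n>100/\delta^2$. Theorem 2 therefore does not provide a useful procedure for small samples.

### 5.2 Numerical Examples

The statement $\alpha^\star>1/2$ says that the helper's model is better than the local mean. Table 1 gives the best limiting probability of certifying it at 95% confidence, when $y=\mu_X$ and the covariance is isotropic.

| Dimension $d$ | 1 | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Assuming Gaussian data | 0.082 | 0.127 | 0.175 | 0.221 | 0.464 | 1 |
| Assuming finite variance | 0.082 | 0.127 | 0.136 | 0.136 | 0.136 | 0.136 |

*Table 1. Optimal limiting power at $m=0$, for $u=1$ and $\delta=0.05$.*

The first row is $\Pr(\chi_d^2\le t)$, where $t$ is the 5% quantile of the noncentral $\chi^2_d$ law with noncentrality $d$. Its optimality follows from the Neyman–Pearson lemma, applied to the uniform mixture over $\|m\|=1$. The second row follows from Corollary 3.1.

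Under normal theory, additional coordinates make the claim easier to certify. Without it, their benefit stops at the ceiling $\mathrm e\delta$.

### 5.3 Relation to the James–Stein Estimator

Consider an observation $z\sim\mathcal N(m,\Gamma)$, and give the helper the weight $c/(z^\top\Gamma^{-1}z)$. Extending James and Stein (1961), Bock (1975) showed that some $c>0$ makes this estimator dominate the local mean exactly when $d_{\rm eff}>2$.

Corollary 3.1 has the same threshold, with the favorable side reversed. If $d_{\rm eff}\le2$, this shrinkage cannot guarantee a gain, but certification loses nothing when the Gaussian assumption is dropped. If $d_{\rm eff}>2$, the gain is guaranteed in the Gaussian model, but certification does lose power without that model.

In our setting, the number two comes from comparing two ways of concealing an amount $\lambda$ of $\Delta$. Unseen mass does so with probability $\mathrm e^{-\lambda}$. Gaussian noise along the leading eigenvector does so at a likelihood cost of $\mathrm e^{-d_{\rm eff}\lambda/2}$. When $d_{\rm eff}\le2$, a test that guards against the noise already guards against the unseen mass.

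### 5.4 Connection to the Unconditional Weight

Let $d=1$. Averaging the error over $\bar Y$, as Grimberg et al. (2021) do, gives a weight $\alpha^\star_{\rm av}$ with
$$\frac1{\alpha^\star_{\rm av}}=\mathbb E_{\bar Y}\Big[\frac1{\alpha^\star}\Big]=1+\frac{(\mathbb EY-\mu_X)^2+\operatorname{Var}\bar Y}{e_0}.$$
If $Y$ is unrestricted, this weight cannot be certified. Contaminating $Y$ with a rare, distant point sends $\alpha^\star_{\rm av}$ to $0$. By the argument of Theorem 1(a), any valid lower bound is then positive with probability at most $\delta$.

A bound on the variance ratio is enough to restore certification. Suppose that $\operatorname{Var}\bar Y\le\rho\,e_0$ for a known $\rho$. This holds with $\rho=n/n_Y$ if the helper averages $n_Y$ samples with the same variance as $X$, which is the setting in which Grimberg et al. compare their results with Donahue and Kleinberg (2021). Chebyshev's inequality gives $|\bar Y-\mathbb EY|\le\sqrt{\rho e_0/\eta}$ with probability at least $1-\eta$. Hence, with probability at least $1-\delta-\eta$,
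$$\frac1{\alpha^\star_{\rm av}}\le1+\rho+\Big(\sqrt{1/\underline\alpha-1}+\sqrt{\rho/\eta}\Big)^2 .$$
With $\eta=\sqrt\rho$, all the corrections vanish as $\rho\to0$. This is the regime in which the helper is a large federation.

## 6 Conclusion

A finite variance suffices to certify the benefit of averaging with a given model, although harm cannot be certified. For scalar data, an explicit certificate is valid at every sample size and asymptotically matches the best Gaussian procedure. In general, distribution-free validity adds exactly one constraint to normal theory, namely (4). That constraint is redundant for all $u$ and $\delta$ if and only if the effective dimension is at most two.

**Outlook.** The best certificate at a fixed sample size remains unknown, and a smaller correction in (2) would matter in practice. The power statement of Theorem 3 uses slightly more than two moments, although its validity statement does not. We do not know whether one sequence of tests can attain the limit for all finite-variance noise, as in Theorem 2. Certifying a vector of weights for several helpers is also open.

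## Appendix: Lemma Proofs

**Proof of Lemma 1.** Write $\mu=\mathbb E_QZ$ and $s=\mathbb E_Q\|Z\|^2$. Then
$$r(Q_{q,z})=\frac{\|q\mu+(1-q)z\|^2}{qs+(1-q)\|z\|^2}.$$
This gives the limit, and also the second claim when $\mu=0$.

If $\mu\ne0$, put $r=r(Q)$, $z=\mu/r$ and $w=qr+1-q$. The numerator is $w^2\|\mu\|^2/r^2$ and the denominator is $ws/r$. Their ratio is $w=1-q(1-r)$. ∎

**Proof of Lemma 2.** Let $F$ be the distribution function of $\|Z\|$ and $R$ its quantile function. Attach to each observation its randomized rank
$$U=F(\|Z\|-)+\omega\,\big(F(\|Z\|)-F(\|Z\|-)\big),$$
where $\omega$ is an independent uniform variable on $[0,1]$. Then $U$ is uniform, and $\|Z\|=R(U)$ almost surely. Deleting the observation of largest rank implements Definition 4.

Let $T$ be that largest rank. It has density $nt^{n-1}$, and $M=R(T)$. Given $T=t$, the other observations are i.i.d. with the law $Q_t$ of $Z$ given $U\le t$. This law is supported in $\{\|z\|\le R(t)\}$.

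Define the absolutely continuous functions
$$A(t)=\mathbb E[Z;\,U\le t],\qquad B(t)=\mathbb E[\|Z\|^2;\,U\le t].$$
Almost everywhere, $\|A'\|\le R$ and $B'=R^2$. Let $t_0=\Pr(Z=0)<1$. Both $R(t)$ and $B(t)$ are positive exactly when $t>t_0$. For such $t$,
$$\varrho(t):=r(Q_t)=\frac{\|A\|^2}{tB},\qquad\|b\|^2=N\varrho(t),\qquad x:=\|b\|\tau=\frac{\|A\|R}{B}.$$
Differentiating gives, almost everywhere,
$$t\varrho'+\varrho=\Big(\frac{\|A\|^2}B\Big)'=\frac{2\langle A,A'\rangle}B-\frac{\|A\|^2R^2}{B^2}\le2x-x^2\le\kappa .$$
Hence $N\varrho'\le n\kappa/t$.

The function $a(t)=N(\varrho(1)-\varrho(t))_+$ is absolutely continuous on $[t_1,1]$ for every $t_1>t_0$. It satisfies $a(1)=0$, and $a'\ge-n\kappa/t$ almost everywhere. Therefore
$$\big(t^n\mathrm e^{\theta a(t)}\big)'\ge nt^{n-1}\mathrm e^{\theta a(t)}\big(1-\theta\kappa(t)\big)\ge0 .$$
The integral of the left side over $[t_1,1]$ is at most $1$. Letting $t_1\downarrow t_0$ proves the inequality. ∎

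**Proof of Lemma 3.** Let $v$ be a unit eigenvector of $\Gamma$ for its largest eigenvalue $1/d_{\rm eff}$. Write $m=w+sv$ with $w\perp v$. The Gaussian likelihood ratio gives
$$\mathrm e^{d_{\rm eff}s^2/2}\,\pi_\varphi(w+sv)=\mathbb E\big[\varphi(w+G_\Gamma)\,\mathrm e^{d_{\rm eff}s\langle G_\Gamma,v\rangle}\big].$$
The right side is convex in $s$. Put $s_0^2=u-\|w\|^2$. The expression is at most $\beta\,\mathrm e^{d_{\rm eff}s_0^2/2}$ at $s=\pm s_0$, and hence also between these points. Since $s_0^2-s^2=u-\|m\|^2$, the first claim follows.

For the second claim, take $d=1$, $\varphi=\mathbf 1_{[-c,c]}$ and $u=D$ when $b^2<D$. When $b^2\ge D$, use the monotonicity of $\Psi$. ∎

**Proof of Lemma 4.** By symmetry, assume $b\ge0$. We use the standard linearization $V\le(1+V^2)/2$ for self-normalized sums. Put $S_\pm=S\pm c(V^2-1)/2$. Then
$$\Pr(|S|\le cV)\le\Pr\big(|S|\le c(1+V^2)/2\big)=\Pr(S_-\le c)-\Pr(S_+<-c). \tag{6}$$
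Each of $S_\pm$ is a sum of i.i.d. variables and has mean $b$. Let $s_\pm$ be its standard deviation. We have $\operatorname{Var}S=1-b^2/N$, $\operatorname{Var}(V^2)\le\tau^2$ and $1/N\le\tau^2$. The triangle inequality in $L^2$ gives
$$1-b^2\tau^2-h/2\le s_\pm\le1+h/2 .$$

In the first case, Chebyshev's inequality gives $\Pr(S_-\le c)\le(15/14)^2\delta/4<\delta/3$.

In the second case, $b\tau\le2h/\sqrt\delta$. This gives $\delta b\tau\le2h$ and $b^2\tau^2\le4h/7$. Consequently $|s_\pm-1|\le15h/14<1/6$.

Since $c\tau<1$, the maps $z\mapsto z\pm cz^2/2$ send $[-\tau,\tau]$ onto intervals of length $2\tau$. The centered summands of $S_\pm$ are therefore bounded by $2\tau$. For i.i.d. centered summands $\zeta_i$ with total variance $s^2$, the Berry–Esseen inequality bounds the Kolmogorov distance of their sum from $\mathcal N(0,s^2)$ by $\frac12s^{-3}\sum_i\mathbb E|\zeta_i|^3$ (Shevtsova, 2011). Here this is at most $\tau/s_\pm\le1.2h$.

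Finally, $\sup_x|x|\Phi'(x)<1/4$, so for all $x$,
$$|\Phi(x/s_\pm)-\Phi(x)|\le\tfrac14|\log s_\pm|\le\tfrac14\cdot\tfrac65\cdot\tfrac{15}{14}h<0.4h .$$
The two terms on the right of (6) are thus within $1.6h$ of $\Phi(c-b)$ and $\Phi(-c-b)$, respectively. ∎

**Proof of Lemma 5.** *Part 1.* Consider all pairs $(Q,\tau)$ with $Q$ supported in $\{\|z\|\le\tau\}$ and $N\mathbb E_Q\|Z\|^2=1$. Put $b=N\mathbb E_QZ$ and $\kappa=\min\{1,2\|b\|\tau\}$. With $Z_1,\dots,Z_N$ i.i.d. from $Q$, define
$$\eta_n=\sup_{(Q,\tau)}\Big(\mathbb E\big[f(W,\hat\Gamma);\,V\ge\tau\log n\big]-\delta\,\mathrm e^{(u-\|b\|^2)_+}(1-\kappa)\Big)_+ .$$

We claim that $\eta_n\to0$. Otherwise, along a subsequence, there are pairs $(Q_n,\tau_n)$ for which the difference is at least some $\eta>0$. The expectation is then also at least $\eta$. Markov's inequality gives $\eta\le(\tau_n\log n)^{-2}$, so $\tau_n\to0$.

Let $\Lambda_n=N\mathbb E_{Q_n}ZZ^\top\in\mathcal G$. In the Frobenius norm,
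$$\mathbb E\Big\|\sum_iZ_iZ_i^\top-\Lambda_n\Big\|^2\le N\mathbb E_{Q_n}\|Z\|^4\le\tau_n^2 .$$
Hence $V\to1$ and $\hat\Gamma-\Lambda_n\to0$ in probability.

Also $\mathbb E\|S-b_n\|^2\le1$. Since $f$ has compact support and its expectation stays above $\eta$, the sequence $b_n$ is bounded. Pass to a further subsequence along which $b_n\to m$ and $\Lambda_n\to\Lambda$. Then $\kappa_n\to0$, and $\operatorname{Cov}S=\Lambda_n-b_nb_n^\top/N\to\Lambda$. The summands are bounded by $\tau_n\to0$, so Lindeberg's theorem shows that $(W,\hat\Gamma)$ converges in law to $(m+G_\Lambda,\Lambda)$. By (1), the limit superior of the difference is at most zero. This contradiction proves the claim.

Now let $\Delta(P)\ge u$. Then $Nr(P)\ge u_n=Nu/(n+u)$. In the notation of Lemma 2, it follows that $(u-\|b\|^2)_+\le a+u-u_n$. Condition on $T$, rescale by $\nu$, and apply Lemma 2 with $\theta=1$:
$$\mathbb E_Pf_n\le\eta_n+\delta\,\mathrm e^{u-u_n}\,\mathbb E\big[\mathrm e^a(1-\kappa);\,M>0\big]\le\eta_n+\delta\,\mathrm e^{u-u_n}.$$
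The right side does not depend on $P$ and tends to $\delta$.

*Part 2.* By compactness of $\{\|m\|\le k\}$ and continuity of the limit in $m$, it suffices to treat sequences $(\xi_n,m_n)\in\mathcal C_k$ with $m_n\to m$. The moment bound and a union bound give $M\log n/\sqrt n\to0$ in probability. The deleted observation is therefore negligible.

The weak law for uniformly integrable arrays gives $n^{-1}\sum_iZ_iZ_i^\top\to\Gamma$ in probability. Lyapunov's theorem gives $S/\sqrt n\to m+G_\Gamma$ in law. Thus $0<M\le V/\log n$ with probability tending to one, and $(W,\hat\Gamma)$ converges in law to $(m+G_\Gamma,\Gamma)$. Since $f$ is bounded and continuous, the result follows. ∎
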